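# POISSON CLUSTER REPRESENTATIONS OF SPATIALLY CORRELATED SELF-EXCITING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts on a space-time lattice can cluster because regions share an unobserved risk or because events give rise to further events. The spatially correlated self-exciting (SCSE) model of Clark and Dixon includes both mechanisms. We ask when the first can be dispensed with: when do the counts have exactly the law of a Poisson number of independent clusters, as they do in every linear self-exciting model with a non-random background? We show that such a representation exists at all low event rates if the time-averaged latent field has no negative partial correlation, and at no rate otherwise. For a conditional autoregression with nonnegative weights and space-time noise, the longest record with a cluster representation has length of exact order $\log^2(1/m)$ as the rate $m$ tends to zero. Finally, a fifth-order cumulant inequality excludes the representation on a large square grid unless the rate is exponentially small in the side of the grid.

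## 1. Introduction

Crimes, attacks and cases of disease are commonly reported as counts by region and period, and these counts are rarely independent. One explanation is heterogeneity: nearby regions share a risk that was not measured. Another is contagion: an event, or the person behind it, produces more events. The two explanations suggest different interventions, so it matters whether the counts can separate them.

Spatial statistics has mostly modeled heterogeneity. Counts are taken to be independent Poisson variables given a Gaussian vector of log rates (Aitchison and Ho, 1989), often a conditional autoregression, or CAR (Besag, 1974). Time series analysis has often modeled contagion, for instance through the INGARCH model of Ferland et al. (2006). Like the Hawkes process, this model is a superposition of independent families of events (Hawkes and Oakes, 1974).

Clark and Dixon (2021) combined the two by feeding an exponentiated CAR field into an INGARCH recursion. For Chicago burglaries, including the field removed most of the estimated self-excitation. They compared models through second-order properties, and called for a better understanding of how the two mechanisms differ in the data they produce.

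That the mechanisms can coincide goes back to Feller (1943). A Poisson count with an infinitely divisible random rate is a Poisson sum of independent clusters (Maceda, 1948), and the log-normal law is infinitely divisible (Thorin, 1977). A single Poisson log-normal count is therefore always explicable by contagion. For correlated rates, the closest results concern *squares* of Gaussian variables, whose infinite divisibility is characterized through M-matrices (Griffiths, 1984; Bapat, 1989), and the associated negative binomial counts (Griffiths and Milne, 1987). Those arguments use a determinant formula for the Laplace transform that has no log-normal counterpart. We know of no published criterion for multivariate Poisson log-normal counts.

Recent work treats related questions. Petrillo (2026) studies the opposite direction and shows that a stationary Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. Jung and Lee (2026) study when a common latent signal is matched to second order by cross-excitation.

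In this manuscript we ask whether the latent field of the SCSE model can be replaced by contagion without changing the law of the counts at all. We find exactly which covariance structures allow this, determine the order of the record length for which it remains possible, and give a geometric obstruction on large maps.

## 2. General Model

We index regions by $i=1,\dots,n$ and periods by $t=1,\dots,T$, and call the array $Y=(Y_{it})$ the *record*. Given the latent variables and the earlier counts, the counts in period $t$ are independent, with

$$
\begin{aligned}
&Y_{it}\sim \mathrm{Pois}(\lambda_{it}),\qquad \lambda_{it}=\xi_{it}+\eta Y_{i,t-1}+\kappa\lambda_{i,t-1},\\
&\xi_{it}=m\exp(X_i+\epsilon_{it}),\qquad X\sim \mathrm{Gau}(\alpha,Q^{-1}),\qquad \epsilon_{it}\overset{iid}{\sim}\mathrm{Gau}(0,\tau).
\end{aligned}\tag{1}
$$

Here $Q$ is positive definite, $\tau\ge0$, $\eta,\kappa\ge0$ and $\phi=\eta+\kappa<1$. The field $X$ is drawn once, independently of the noise $\epsilon$, and the process starts from $\lambda_{i0}=Y_{i0}=0$. The *rate* $m>0$ is the exponential of the intercept. We vary it with the other parameters held fixed.

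An *M-matrix* will mean a positive definite matrix with no positive off-diagonal entry. Its inverse has nonnegative entries, which are all positive if the matrix is irreducible. A precision matrix is an M-matrix exactly when no partial correlation is negative. Let $\mathbf A$ be the adjacency matrix and $\mathbf N$ the diagonal matrix of neighbor counts. Both CAR precisions used by Clark and Dixon, $(I-\zeta\mathbf A)/\sigma^2$ and $(\mathbf N-\zeta\mathbf A)/\sigma^2$, are M-matrices for admissible $\zeta\ge0$.

### 2.1 Poisson Cluster Laws and Related Models

A vector $Y\in\mathbb N_0^d$ has a *Poisson cluster law* if it is distributed as the sum of a Poisson number of independent, identically distributed count vectors. Equivalently,

$$
\log E z^Y=\sum_{k\ne0}\nu(k)(z^k-1),\qquad z\in[0,1]^d, \tag{2}
$$

for a finite measure $\nu$, where $\nu(k)$ is the expected number of clusters with pattern $k$. These are the multivariate compound Poisson laws (Horn and Steutel, 1978).

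We take this class as the meaning of pure contagion. It contains the counts of every linear Hawkes or INGARCH model with non-random background and nonnegative coefficients, whatever its spatial spread. It also contains models of independent offenders who each commit a series of crimes. It is closed under marginalization, aggregation and independent superposition.

Iterating (1) gives

$$
\lambda_{it}=\sum_{r\le t}\kappa^{t-r}\xi_{ir}+\eta\sum_{r<t}\kappa^{t-1-r}Y_{ir}. \tag{3}
$$

The record can therefore be generated as follows. Given $\xi$, place $Z_{ir}\sim\mathrm{Pois}(\xi_{ir}/(1-\kappa))$ *seeds* in cell $(i,r)$. Each seed becomes an event after a delay of $l\ge0$ periods with probability $(1-\kappa)\kappa^l$. Each event in period $r$ has $\mathrm{Pois}(\eta\kappa^{t-1-r})$ children in period $t>r$, in the same region.

The families of different seeds are independent, and their laws do not involve $\xi$. Consequently, *if the seeds have a Poisson cluster law, so does the record*.

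## 3. SCSE Model Properties

### 3.1 Rare Counts

The seeds are Poisson log-normal, so we begin with that distribution.

**Proposition 1.** *For every $b\ge1$ there is a constant $\Gamma$ with the following property. Let $U\sim\mathrm{Gau}(0,\Sigma)$ in $\mathbb R^d$, where $\Omega=\Sigma^{-1}$ is an M-matrix and*

$$
\Omega_{aa}\le b,\qquad 1/b\le\Sigma_{aa'}\le b\qquad\text{for all }a,a'.
$$

*Given $U$, let $Z_a\sim\mathrm{Pois}(s_ae^{U_a})$ be independent. If $0<s_a\le \exp(-\Gamma\sqrt d)$ for all $a$, then $Z$ has a Poisson cluster law.*

The proof is in Appendix B. The conclusion is exact, so the infinitely many weights $\nu(k)$ must all be nonnegative at one fixed rate. An expansion in the rate handles only finitely many. For the rest we use a multivariate form of the principle that a large heavy-tailed sum has one large term (Chover et al., 1973), together with the FKG inequality.

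### 3.2 Spatial Structure

The average of $X_i+\epsilon_{it}$ over the $T$ periods has precision matrix

$$
Q_T=\left(Q^{-1}+\tau T^{-1}I\right)^{-1}.
$$

**Proposition 2.** *For fixed $T$ the following are equivalent.*

1. *The record has a Poisson cluster law for some $m>0$.*
2. *The record has a Poisson cluster law for all sufficiently small $m>0$.*
3. *$Q_T$ is an M-matrix.*

The proof is in Appendix C. The criterion does not involve $\eta$, $\kappa$ or $\alpha$, and it holds for every $T$ exactly when $Q$ is an M-matrix. At low rates, then, a CAR model with $\zeta\ge0$ has exactly the law of a contagion model, even when $\eta=0$ and no event influences any other.

Positive covariances are not enough. Clark and Dixon mention the simultaneous autoregression as a substitute for the CAR, and its precision is $Q=(I-\rho\mathbf A)^2/\sigma^2$. For admissible $\rho>0$ on a connected map all its covariances are positive. However, $Q_{ij}>0$ whenever $i$ and $j$ are non-adjacent regions with a common neighbor, so the criterion then fails for large $T$.

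### 3.3 Length of the Record

A shorter record is a marginal of a longer one. There is thus a critical length $T_c(m)\in\{0,1,\dots,\infty\}$ such that the record has a Poisson cluster law exactly when $T\le T_c(m)$.

**Proposition 3.** *There are constants $c,C>0$, not depending on $m$, such that the following hold.*

1. *If $Q$ is an M-matrix and $\tau>0$, then for all sufficiently small $m$,*
$$
c\log^2(1/m)\le T_c(m)\le C\log^2(1/m).
$$
*The bound $T_c(m)\le C(1+\log^2m)$ holds for every $Q$ and every $m>0$ when $\tau>0$.*
2. *If $Q$ is an M-matrix and $\tau=0$, then $T_c(m)\ge\lfloor c/m\rfloor$.*
3. *If $Q$ is not an M-matrix, then $\sup_mT_c(m)<\infty$.*

The proof is in Appendix D. Taking $n=1$ and $\eta=\kappa=0$ in the first part shows that the order $\sqrt d$ in Proposition 1 cannot be improved.

For a single region, Thorin's theorem gives $T_c=\infty$ if either the static effect or the noise is removed. Each component alone can be imitated by contagion forever, but their product cannot. The reason is that two large clusters must occasionally overlap, and their sum is less noisy than one cluster of the same size. Such an overlap has log-probability of order $-\log^2(1/m)$, while model (1) gives equally smooth records a probability exponentially small in $T$.

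## 4. Model Assessment

When $T\le T_c(m)$, every test of pure contagion has power no greater than its level against model (1), however many independent records are observed. We now give a check that does separate the two on large maps.

By (2), the joint cumulants of a Poisson cluster law with finite moments are the moments of $\nu$. The Cauchy–Schwarz inequality then gives, for any four counts,

$$
\operatorname{cum}(Y_o,Y_x,Y_y,Y_z)^2\le \operatorname{cum}(Y_x,Y_y,Y_z)\,\operatorname{cum}(Y_o,Y_o,Y_x,Y_y,Y_z). \tag{4}
$$

**Proposition 4.** *Let the regions form the grid $\{-L,\dots,L\}^2$ with rook neighbors, and let $Q=(I-\zeta\mathbf A)/\sigma^2$ with $0<\zeta<1/4$. There are $c,L_0>0$, depending only on $\zeta,\sigma^2,\tau$ and a bound on the $|\alpha_i|$, with the following property. If $L\ge L_0$ and $m\ge e^{-cL}$, then the first-period counts violate (4) at*

$$
o=(0,0),\quad x=(R,0),\quad y=(-R,0),\quad z=(0,2R),\qquad R=\lfloor L/4\rfloor .
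$$

*In particular $T_c(m)=0$.*

The proof is in Appendix E. A log-normal cumulant decays exponentially in the length of the shortest tree joining its locations. Joining $x,y,z$ through the junction $o$ takes less length than joining them directly, which makes the left side of (4) too large.

## 5. Discussion

The Chicago specification of Clark and Dixon has an M-matrix precision and positive noise variance, so it falls under the first part of Proposition 3. We have not evaluated the constants and make no claim at their fitted values. The discrepancies used in Propositions 3 and 4 are small, so these results separate laws without supplying a powerful test.

The clusters we obtain need not be Poisson branching families. The representation is therefore consistent with their finding that a particular INGARCH model fits poorly. It shows that rejecting one contagion model does not by itself establish a latent field.

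The results assume a start from rest. Fixed nonzero initial values add an independent Poisson cluster term, so the existence statements extend to them. If the field is instead redrawn each period, the seeds of different periods are independent. For an M-matrix $Q$, one small rate then gives a cluster representation for every $T$.

## 6. Conclusion

At low rates, latent spatial dependence in the SCSE model is exactly reproducible by independent clusters if and only if $Q_T$ is an M-matrix. For a CAR field with nonnegative weights and space-time noise, this lasts for order $\log^2(1/m)$ periods, and at any fixed rate it fails on a large enough grid. We leave open whether $T_c(m)/\log^2(1/m)$ converges, whether the exponential order in Proposition 4 is sharp, and whether the existence results hold for a process started in equilibrium.

## Appendix A. Preliminary Results

For $k\in\mathbb N_0^d$ write $|k|=\sum_a k_a$, and let $e_a$ be the unit vectors. The notation $0<j<k$ means that $j\le k$ coordinatewise and $j\ne0,k$.

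**Lemma 1.** *Let $p$ be a law on $\mathbb N_0^d$ with $p(0)>0$. Let $\nu(k)$, $k\ne0$, be the Taylor coefficients of $\log\sum_kp(k)z^k$ at the origin.*

*(a) The law $p$ is a Poisson cluster law if every $k\ne0$ satisfies either $\nu(k)\ge0$ or*

$$
\sum_{0<j<k}p(j)p(k-j)\le2p(0)p(k). \tag{A.1}
$$

*(b) If $p$ is a Poisson cluster law and $k_a=0$, then $p(k+e_a)p(0)\ge p(k)p(e_a)$.*

*(c) If $p$ is a Poisson cluster law, then $p(0)\,[(p*p)(\mathcal A)]^2\le p(\mathcal A)$ for every set $\mathcal A$.*

*Proof.* Differentiating the generating function gives the recursion of Katti (1967), in its multivariate form:

$$
k_ap(k)=\sum_{0\ne j\le k}j_a\nu(j)p(k-j). \tag{A.2}
$$

For (a), we prove $\nu(k)\ge0$ by induction on $|k|$. If $\nu(j)\ge0$ for $|j|<|k|$, then (A.2) also gives $\nu(j)\le p(j)/p(0)$ for these $j$. Summing (A.2) over $a$ and pairing $j$ with $k-j$ yields

$$
p(0)\nu(k)\ge p(k)-\sum_{0<j<k}\frac{|j|}{|k|}\frac{p(j)p(k-j)}{p(0)}=p(k)-\frac1{2p(0)}\sum_{0<j<k}p(j)p(k-j).
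$$

This is nonnegative under (A.1). Once $\nu\ge0$, the formal identity $\sum p(k)z^k=p(0)\exp\sum\nu(k)z^k$ holds on $[0,1]^d$ by Tonelli's theorem, which gives (2).

For (b), apply (A.2) at $k+e_a$ and keep only the term $j=e_a$, noting that $\nu(e_a)=p(e_a)/p(0)$.

For (c), the number $M$ of nonempty clusters is Poisson with mean $\Lambda=-\log p(0)$. Under $p*p$ this mean is doubled, so $(p*p)(\mathcal A)=E[2^Me^{-\Lambda}\mathbf 1_{\mathcal A}(Y)]$. Apply the Cauchy–Schwarz inequality with $E[4^Me^{-2\Lambda}]=e^{\Lambda}$. ∎

We also use three standard facts.

* **FKG inequality** (Karlin and Rinott, 1980). If a positive density on $\mathbb R^d$ satisfies $g(u\vee v)g(u\wedge v)\ge g(u)g(v)$, then increasing square-integrable functions have nonnegative covariance.
* **Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). Under a density proportional to the $\mathrm{Gau}(0,\Sigma)$ density times a log-concave function, $\operatorname{Var}U_a\le\Sigma_{aa}$.
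* **Log-normal cumulants.** For jointly Gaussian $V_1,\dots,V_r$, not necessarily distinct,

$$
\operatorname{cum}(e^{V_1},\dots,e^{V_r})=\prod_lEe^{V_l}\sum_{H}\prod_{\{l,l'\}\in H}\left(e^{\operatorname{Cov}(V_l,V_{l'})}-1\right), \tag{A.3}
$$

where $H$ runs over the connected graphs on $\{1,\dots,r\}$. This is Mayer's expansion. It follows by writing $E\prod_l e^{V_l}=\prod_l Ee^{V_l}\prod_{l<l'}[1+(e^{\operatorname{Cov}(V_l,V_{l'})}-1)]$, expanding, and grouping by connected components.

## Appendix B. Proof of Proposition 1

Let $p$ be the law of $Z$, and put

$$
h=\Gamma\sqrt d,\qquad K=\lfloor h/(4b)\rfloor,\qquad \ell=K/(2b).
$$

Here $o(1)$ refers to $\Gamma\to\infty$ with $b$ fixed, uniformly in $d$, $\Sigma$, $s$ and $k$. In particular $\ell\to\infty$ and $d/\ell^2=o(1)$.

Write $q(u)=u^\top\Omega u/2$ and $S(u)=\sum_as_ae^{u_a}$. Shifting the Gaussian mean gives

$$
p(k)=\frac{s^k}{k!}\,e^{k^\top\Sigma k/2}\,\theta(k),\qquad \theta(k)=Ee^{-S(U+\Sigma k)} .
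$$

For $|k|\le K$ we have $(\Sigma k)_a\le h/4$, so

$$
1\ge\theta(k)\ge1-d\,e^{-3h/4+b/2}=1-o(1). \tag{B.1}
$$

We verify the hypothesis of Lemma 1(a) in three ranges of $k$.

### B.1 Moderate counts

Choose $K_0=K_0(b)$ so that, for all $N>K_0$,

$$
\sum_{r=1}^{N-1}\binom Nre^{-r(N-r)/b}\le1 .
$$

This is possible because the sum is at most $2[(1+e^{-N/(2b)})^N-1]$, which tends to zero. For $K_0<|k|\le K$, use $j^\top\Sigma(k-j)\ge|j||k-j|/b$ and $\sum_{|j|=r}\prod_a\binom{k_a}{j_a}=\binom{|k|}r$ to obtain

$$
\sum_{0<j<k}\frac{p(j)p(k-j)}{p(0)p(k)}\le\frac1{\theta(0)\theta(k)}\sum_{0<j<k}\prod_a\binom{k_a}{j_a}e^{-j^\top\Sigma(k-j)}\le1+o(1).
$$

Thus (A.1) holds in this range.

### B.2 Small counts

Let $1\le|k|\le K_0$. The number $k!s^{-k}\nu(k)$ is the cumulant of order $k$ formed from the moments $e^{j^\top\Sigma j/2}\theta(j)/\theta(0)$, $j\le k$. These moments, and the number of terms in the moment-cumulant formula, are bounded in terms of $b$.

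By (B.1), the cumulant therefore differs by $o(1)$ from the corresponding cumulant of $e^U$. Keeping one tree in (A.3) shows that the latter is at least $(e^{1/b}-1)^{|k|-1}$. Hence $\nu(k)>0$.

### B.3 A convolution bound

Let $f$ be the density of $e^U$, and put $\varrho=(f*f)/f$. We claim that

$$
\varrho(x)\le e^{6bd}\ \text{ for all }x,\qquad \varrho(x)\le2+o(1)\ \text{ if }\min_a\log x_a\ge\ell . \tag{B.2}
$$

For $y$ with $0<y_a<x_a$, let $w=y\wedge(x-y)$, $\mathcal I=\{a:y_a>x_a/2\}$ and $\Delta_a=\log((x_a-w_a)/w_a)\ge0$. Then $\log y=\log w+\Delta\mathbf 1_{\mathcal I}$ and $\log(x-y)=\log w+\Delta\mathbf 1_{\mathcal I^c}$. Expanding $q$ gives

$$
f(y)f(x-y)=f(w)f(x-w)e^{-D_{\mathcal I}},\qquad D_{\mathcal I}=\sum_{a\in\mathcal I,\,a'\notin\mathcal I}|\Omega_{aa'}|\Delta_a\Delta_{a'}\ge0 .
$$

Therefore, with $W\sim\mathrm{Gau}(0,\Sigma)$ and $w=e^W$,

$$
\varrho(x)=\sum_{\mathcal I}E\left[\mathbf 1\{w_a<x_a/2\text{ for all }a\}\,\frac{f(x-w)}{f(x)}\,e^{-D_{\mathcal I}}\right]. \tag{B.3}
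$$

Put $u=\log x$, $r_a=w_a/x_a<1/2$ and $\delta_a=-\log(1-r_a)\le2r_a$. Since $u-W\ge0$ and $\Omega$ is an M-matrix, $(\Omega u)_a\le(\Omega W)_a+b\log(1/r_a)$. Using $q(u)-q(u-\delta)\le\delta^\top\Omega u$, we get

$$
\log\frac{f(x-w)}{f(x)}\le\sum_a2r_a\left(1+|(\Omega W)_a|+b\log\frac1{r_a}\right)\le F:=(1+b)d+\sum_a|(\Omega W)_a| . \tag{B.4}
$$

For any $v$, positivity of $\Omega$ at the vector $(|v_a|)$ gives $\sum_{a\ne a'}|\Omega_{aa'}v_av_{a'}|\le\sum_a\Omega_{aa}v_a^2$. Thus $\|\Omega\|\le2b$. As $\Omega W\sim\mathrm{Gau}(0,\Omega)$, summing over sign vectors gives $E\exp(2\sum_a|(\Omega W)_a|)\le2^de^{4bd}$. Hence

$$
2^d\,(Ee^{2F})^{1/2}\le e^{6bd},
$$

which proves the first claim in (B.2).

Now let $\min_au_a\ge\ell$. By the Cauchy–Schwarz inequality, the event $\max_a|W_a|>\ell/4$ contributes at most $e^{6bd}(2d)^{1/2}e^{-\ell^2/(64b)}=o(1)$ to (B.3). Off this event,

$$
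r_a\le e^{-3\ell/4},\qquad |(\Omega W)_a|\le b\ell\sqrt d/2,\qquad \Delta_a\ge\ell/2 .
$$

The middle expression in (B.4) is then $o(1)$.

For a nonempty proper subset $\mathcal I$, the identity $\Omega\Sigma=I$ gives

$$
\Sigma_{\mathcal I\mathcal I^c}=-(\Omega_{\mathcal I\mathcal I})^{-1}\,\Omega_{\mathcal I\mathcal I^c}\,\Sigma_{\mathcal I^c\mathcal I^c}.
$$

The matrix $(\Omega_{\mathcal I\mathcal I})^{-1}$ is a conditional covariance, so its entries are at most $b$ in absolute value. It follows that $\sum_{a\in\mathcal I,a'\notin\mathcal I}|\Omega_{aa'}|\ge b^{-3}$, and so $D_{\mathcal I}\ge\ell^2/(4b^3)$. Only the empty and full subsets escape this bound. Therefore

$$
\varrho(x)\le\left(2+2^de^{-\ell^2/(4b^3)}\right)e^{o(1)}+o(1)=2+o(1).
$$

### B.4 Large counts

Let $|k|>K$. Write $P_k$ and $E_k$ for the law of $U$ given $Z=k$, whose density is proportional to $\exp(k^\top u-S(u)-q(u))$. Since $p*p$ is the Poisson mixture with mixing density $f*f$,

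$$
(p*p)(k)=p(k)\,E_k\,\varrho(e^U).
$$

Choose $k'\le k$ with $|k'|=K$. The density of $P_{k'}$ satisfies the FKG condition because $\Omega$ is an M-matrix. The likelihood ratio of $P_k$ to $P_{k'}$ is increasing, and the event $\{\min_a U_a<\ell\}$ is decreasing. Using also $(\Sigma k')_a\ge2\ell$, we find

$$
P_k\left(\min_aU_a<\ell\right)\le P_{k'}\left(\min_aU_a<\ell\right)\le\frac{\Pr(\min_a(U+\Sigma k')_a<\ell)}{\theta(k')}\le2d\,e^{-\ell^2/(2b)} .
$$

With (B.2) this gives $(p*p)(k)\le(2+o(1))p(k)$. Since $p(0)=1-o(1)$,

$$
\sum_{0<j<k}p(j)p(k-j)=(p*p)(k)-2p(0)p(k)\le o(1)\,p(k).
$$

So (A.1) holds in this range too, and Lemma 1(a) completes the proof. ∎

## Appendix C. Proof of Proposition 2

For $\tau>0$, let $U_{it}=X_i-\alpha_i+\epsilon_{it}$. With $J$ the $T\times T$ matrix of ones, its covariance and precision are

$$
\Sigma=Q^{-1}\otimes J+\tau I,\qquad \Omega=\frac1\tau\left(I-\frac1TB\otimes J\right),\qquad B=\left(I+\frac\tau TQ\right)^{-1}=I-\frac\tau TQ_T . \tag{C.1}
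$$

This is checked separately on arrays constant in time and on arrays with zero time averages. Note that $0<B_{ii}<1$. Hence $\Omega$ is an M-matrix if and only if $B$ is entrywise nonnegative, and this holds if and only if $Q_T$ is an M-matrix.

If $Q$ is an M-matrix, then so is $B^{-1}$, and the condition holds for all $T$. Otherwise it fails for all large $T$, because $Q_T\to Q$.

For $\tau=0$, let $U=X-\alpha$ and $\Omega=Q$, with one coordinate per region. In that case read $U_{i1}$ as $U_i$ below.

### C.1 Sufficiency

Suppose that $Q_T$ is an M-matrix. The irreducible blocks of $\Omega$ are independent, and each satisfies the assumptions of Proposition 1 for some $b$.

If $\tau>0$, apply that proposition to the seeds, with $s_{it}=me^{\alpha_i}/(1-\kappa)$. If $\tau=0$, apply it to the regional seed totals, with $s_i=mTe^{\alpha_i}/(1-\kappa)$, and assign each seed an independent uniform period. In both cases the seeds, and hence the record, have a Poisson cluster law for small $m$. Thus statement 3 implies statement 2, which implies statement 1.

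### C.2 Necessity

Suppose the record has a Poisson cluster law at some rate $m$. By (3), the probability that the first-period counts equal $k$ and all later counts vanish is

$$
\prod_i\frac{(\beta me^{\alpha_i})^{k_i}}{k_i!}\;E\exp\Big(\sum_ik_iU_{i1}-S(U)\Big),\qquad S(u)=\sum_as_ae^{u_a}.
$$

Here $\beta=\exp(-\eta\sum_{l=0}^{T-2}\kappa^l)$, and now $s_{it}=me^{\alpha_i}\sum_{l=0}^{T-t}\kappa^l$. For $\tau=0$, take $s_i=\sum_ts_{it}$.

Fix a region $i$ and let $a_0=(i,1)$. Let $E_N$ be expectation under the density proportional to $\exp(Nu_{a_0}-S(u)-u^\top\Omega u/2)$. Lemma 1(b) gives

$$
E_Ne^{U_{j1}}\ge E_0e^{U_{j1}}>0\qquad(j\ne i,\ N\ge0). \tag{C.2}
$$

Put $\bar u=E_NU$ and $\mu_a=s_aE_Ne^{U_a}$. Then

$$
\Omega\bar u=Ne_{a_0}-\mu,\qquad s_ae^{\bar u_a}\le\mu_a\le s_ae^{\bar u_a+\Sigma_{aa}/2}. \tag{C.3}
$$

The identity is integration by parts, and the lower bound is Jensen's inequality. The upper bound holds because the second derivative of $r\mapsto\log E_Ne^{rU_a}$ is at most $\Sigma_{aa}$, by the Brascamp–Lieb inequality.

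By (C.3), $\|\bar u\|\to\infty$ as $N\to\infty$. Pass to a subsequence along which $\bar u/\|\bar u\|\to v$. For $a\ne a_0$ we have $0\le\mu_a=-(\Omega\bar u)_a=O(\|\bar u\|)$, and $\mu_a\to0$ if $v_a<0$. Therefore

$$
v_a\le0,\qquad(\Omega v)_a\le0,\qquad v_a(\Omega v)_a=0\qquad(a\ne a_0). \tag{C.4}
$$

It follows that $v_{a_0}(\Omega v)_{a_0}=v^\top\Omega v>0$. If $v_{a_0}<0$, then $\mu_{a_0}\to0$, and (C.3) gives $(\Omega v)_{a_0}\ge0$, a contradiction. So $v_{a_0}>0$. Moreover, (C.2) keeps $\bar u_{j1}$ bounded below, so $v_{j1}=0$ for $j\ne i$.

If $\tau=0$, this says that $v=e_i$, and (C.4) gives $Q_{ji}\le0$ for $j\ne i$.

If $\tau>0$, let $\bar v_j=T^{-1}\sum_tv_{jt}$ and $\chi=B\bar v$, so that $(\Omega v)_{jt}=(v_{jt}-\chi_j)/\tau$. Then (C.4) says that $v_{jt}=\min(\chi_j,0)$ for $(j,t)\ne a_0$. For $j\ne i$, the equality $v_{j1}=0$ forces $\chi_j\ge0$ and $v_{jt}=0$ for all $t$. Thus $\chi_j=B_{ji}\bar v_i$ for every $j$, and

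$$
T\bar v_i=v_{a_0}+(T-1)\min(B_{ii}\bar v_i,0).
$$

If $\bar v_i\le0$, this gives $v_{a_0}=\bar v_i\,[T-(T-1)B_{ii}]\le0$, which is false. Hence $\bar v_i>0$, and $B_{ji}\ge0$ for all $j\ne i$.

As $i$ was arbitrary, $Q_T$ is an M-matrix in both cases. ∎

## Appendix D. Proof of Proposition 3

Part 3 follows from Proposition 2, since $Q_T\to Q$.

For the lower bounds we may assume that $Q$ is irreducible, so all entries of $Q^{-1}$ are positive. If $\tau>0$, then (C.1) gives $\Omega_{aa}\le1/\tau$, and Proposition 1 applies with $d=nT$ and with $b$ independent of $T$. The record thus has a Poisson cluster law whenever $\log(1/m)\ge\Gamma\sqrt{nT}+O(1)$. If $\tau=0$, the argument of C.1 requires only that $mT$ be small. This proves part 2 and the lower bound in part 1.

For the upper bound let $\tau>0$, keep a single region, and drop its index. Suppose the law $p$ of $(Y_1,\dots,Y_T)$ is a Poisson cluster law. We may assume that $T$ exceeds a constant independent of $m$. Put

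$$
\mathcal L=1+\log^2m+\log^2T .
$$

Below, $c$ and $C$ are positive constants independent of $m$ and $T$.

### D.1 Recovering the background

For a sequence $y$ with $y_0=0$, let $w_t(y)=y_t-\phi y_{t-1}$. With $\varepsilon_t=Y_t-\lambda_t$, equation (1) gives

$$
w_t(Y)=\xi_t+\varepsilon_t-\kappa\varepsilon_{t-1}. \tag{D.1}
$$

Let $\mathcal B$ be the event that, for some $t$, both $|\varepsilon_t|>T^6$ and $\min(Y_t,\lambda_t)\le T^{10}$. Condition on the past at time $t$. If $\lambda_t\le2T^{10}$, apply Bernstein's inequality. Otherwise use $\Pr(\mathrm{Pois}(\lambda)\le\lambda/2)\le e^{-\lambda/8}$. This gives

$$
\Pr(\mathcal B\mid X,\epsilon)\le2Te^{-T^2/5}. \tag{D.2}
$$

Let $\epsilon_1,\epsilon_1'$ be independent $\mathrm{Gau}(0,\tau)$ variables. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}\log\left(e^{\epsilon_1}+e^{r+\epsilon_1'}\right)\le\tau E[\pi^2+(1-\pi)^2],\qquad \pi=\frac{e^{\epsilon_1}}{e^{\epsilon_1}+e^{r+\epsilon_1'}} .
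$$

The right side is continuous in $r$ and less than $\tau$. Let $\tau_0<\tau$ be its maximum over $|r|\le1$, and fix $\tau_0<\tau_1<\tau_2<\tau$.

Write $\mathcal V(z)=T^{-1}\sum_t(z_t-\bar z)^2$ for the sample variance. Its square root is a seminorm bounded by $\max_t|z_t|$. Define

$$
\mathcal A=\left\{y:\ T^7\le w_t(y)\le T^9\text{ for all }t,\quad \mathcal V(\log w(y))\le\tau_2\right\}.
$$

### D.2 One record rarely lies in $\mathcal A$

If $Y\in\mathcal A$, then $Y_t\le T^9/(1-\phi)\le T^{10}$ for all $t$. Off $\mathcal B$, equation (D.1) then gives $|\log w_t(Y)-\log\xi_t|\le3/T$. Since $\mathcal V(\log\xi)=\mathcal V(\epsilon)$, it follows that

$$
\mathcal V(\epsilon)^{1/2}\le\tau_2^{1/2}+3/T .
$$

Now $T\mathcal V(\epsilon)/\tau$ is chi-squared with $T-1$ degrees of freedom, and $\tau_2<\tau$. A Chernoff bound and (D.2) give $p(\mathcal A)\le e^{-cT}$.

### D.3 The sum of two records

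Let $Y'$ be an independent copy of $Y$, with primes on its latent variables. The event that $me^X$ and $me^{X'}$ both lie in $[T^8,eT^8]$ has probability at least $e^{-C\mathcal L}$. Condition on such values of $X$ and $X'$. Uniformly in these values, each of the following has probability tending to one as $T\to\infty$.

* All $\xi_t,\xi_t'$ lie in $[T^{7.5},T^{8.5}]$, by the Gaussian tail bound.
* All $\lambda_t,\lambda_t'$ are at most $T^{10}$. This follows from Markov's inequality and a union bound, since $E[\lambda_t\mid\xi]\le\max_r\xi_r/(1-\phi)$.
* All $|\varepsilon_t|,|\varepsilon_t'|$ are at most $T^6$, by the previous item and (D.2).

On these events, (D.1) shows that $w_t(Y+Y')\in[T^7,T^9]$ and

$$
\log w_t(Y+Y')=\log(\xi_t+\xi_t')+O(1/T).
$$

The variables $\log(\xi_t+\xi_t')$ are conditionally independent and identically distributed, with variance at most $\tau_0$. By Markov's inequality, their sample variance is at most $\tau_1$ with conditional probability at least $1-\tau_0/\tau_1>0$. Therefore $(p*p)(\mathcal A)\ge e^{-C\mathcal L}$.

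### D.4 Conclusion of the proof

By (3), $p(0)\ge E\exp(-\sum_t\xi_t/(1-\kappa))$. Restricting to $me^X\le1/T$ and applying Jensen's inequality to the noise gives $p(0)\ge e^{-C\mathcal L}$.

Lemma 1(c) now yields $e^{-3C\mathcal L}\le e^{-cT}$. Since $\log^2T=o(T)$, this implies $T\le C'(1+\log^2m)$ for a constant $C'$. ∎

## Appendix E. Proof of Proposition 4

### E.1 Covariance bounds

Let $G=Q^{-1}$. Then $G_{uu'}/\sigma^2$ is the sum of $\zeta^{\text{length}}$ over all paths from $u$ to $u'$ in the grid.

Suppose $\vartheta\in\mathbb R^2$ satisfies $2\zeta(\cosh\vartheta_1+\cosh\vartheta_2)=1$. The numbers $\zeta e^{\vartheta\cdot v}$, for the four unit steps $v$, are then the step probabilities of a random walk, and

$$
G_{uu'}=\sigma^2e^{-\vartheta\cdot(u'-u)}\,E_u[\text{number of visits to }u'\text{ before leaving the grid}]. \tag{E.1}
$$

The expectation is at most the expected number of visits of the unstopped walk to its starting point. This is the sum of $\zeta^{\text{length}}$ over closed paths, and so is at most $1/(1-4\zeta)$.

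Define $\gamma>0$ by $2\zeta(1+\cosh\gamma)=1$. Taking $\vartheta$ along an axis gives

$$
G_{ox},G_{oy}\le Ce^{-\gamma R},\qquad G_{oz},G_{xy}\le Ce^{-2\gamma R}. \tag{E.2}
$$

For small $\vartheta_1\ne0$ the constraint has a solution $\vartheta_2=\gamma-O(\vartheta_1^2)$, so we can arrange that $|\vartheta_1|+2\vartheta_2=2\gamma+\delta$ with $\delta>0$. Using both signs of $\vartheta_1$ gives

$$
G_{xz},G_{yz}\le Ce^{-(2\gamma+\delta)R}. \tag{E.3}
$$

For a lower bound take $\vartheta=(\gamma,0)$, for which the walk has drift $(\omega,0)$ with $\omega=2\zeta\sinh\gamma>0$. Let $r\le L/2$ be large, and choose $N$ with the parity of $r$ and $|N-r/\omega|\le2$.

By the local limit theorem, the walk from $o$ is at $(r,0)$ after $N$ steps with probability at least $c/r$. By Hoeffding's inequality, it leaves the grid within $N$ steps with probability at most $Ce^{-cr}$. Thus (E.1) gives $G_{o,(r,0)}\ge cr^{-1}e^{-\gamma r}$, after reducing $c$. By symmetry,

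$$
G_{ox}G_{oy}G_{oz}\ge cR^{-3}e^{-4\gamma R}. \tag{E.4}
$$

### E.2 Cumulant bounds

The first-period counts are conditionally Poisson with means $m\Lambda_u$, where $\Lambda_u=e^{X_u+\epsilon_{u1}}$. Let $K_3$, $K_4$ and $K_5$ be the joint cumulants of $\Lambda$ at $(x,y,z)$, $(o,x,y,z)$ and $(o,o,x,y,z)$. The factorial cumulants of the counts are the cumulants of their conditional means, so (4) reads

$$
m^8K_4^2\le m^3K_3\,(m^5K_5+m^4K_4). \tag{E.5}
$$

All the Gaussian covariances are nonnegative and bounded, and the $E\Lambda_u$ are bounded above and below. By (A.3), each $K_r$ is therefore within constant factors of the largest product of covariances over a spanning tree. We bound the three cumulants in turn.

* Every tree on $\{x,y,z\}$ has two edges, at least one of which meets $z$. By (E.2) and (E.3), $K_3\le Ce^{-(4\gamma+\delta)R}$.
* The star centered at $o$ gives $K_4\ge cR^{-3}e^{-4\gamma R}$, by (E.4).
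* Root any tree for $K_4$ or $K_5$ at a copy of $o$. The edges from $x,y,z$ to their parents are distinct, with weights at most $Ce^{-\gamma R}$, $Ce^{-\gamma R}$ and $Ce^{-2\gamma R}$. Hence $K_4,K_5\le Ce^{-4\gamma R}$.

Substituting in (E.5) gives

$$
\frac m{1+m}\le CR^6e^{-\delta R}.
$$

Since $R=\lfloor L/4\rfloor$, this fails for all $m\ge e^{-\delta L/5}$ once $L$ is large. ∎
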